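# Sharp Entropy Conditions on the Kernel in the $L_p$ Law of the Iterated Logarithm for the Local U–statistic Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform in bandwidth law of the iterated logarithm in $L_p$ for the Frees estimator of the density of $g(X_1,\dots,X_m)$ is known under conditions that force the dilations of the kernel to have $\varepsilon$-entropy $o(\varepsilon^{-2/m})$. We construct kernels for which the law fails and whose entropy is $O((\varepsilon^{-2}\log\log(1/\varepsilon))^r)$, where $r\le m$ is the interaction order of $g$. Every smaller order of entropy is shown to suffice in two cases: when $r=1$ and $2\le p<\infty$, and when $g$ is analytic, the data and the relevant densities are bounded, and $1\le p\le2$. Sufficiency assumes a compactly supported kernel, conditional densities bounded in norm, and bandwidths at least $c/n$ (at least $c\log^2n/n$ if $p>2$). In these cases the critical exponent is $2r$, which is $2$ for sums and $2m$ for products.

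*Short title:* Kernel entropy and the local U–statistic LIL

*AMS Subject Classifications:* 60F15, 60E15, 62G07.

*Keywords:* U–statistics, law of the iterated logarithm, metric entropy, kernel density estimation, empirical characteristic function

## 1 Introduction and statements of results

A limit theorem for a kernel estimator that holds uniformly in the bandwidth remains valid when the bandwidth is chosen from the data. We study how much regularity of the kernel this uniformity requires.

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$, let $m\ge2$, and let $g:S^m\to\mathbf R^d$ be measurable. We always assume that $g(X_1,\dots,X_m)$ has a density $f_g$. With $I_n^m$ the set of $m$-tuples of distinct elements of $[n]=\{1,\dots,n\}$, put
$$\mu_n=\frac1{|I_n^m|}\sum_{\mathbf i\in I_n^m}\delta_{g(X_{i_1},\dots,X_{i_m})}.$$
Let $K$ be integrable with $\int K=1$, write $K_h(t)=h^{-1}K(t/h^{1/d})$, and fix $0<a<b<\infty$. Given bandwidths $h_n>0$, the estimator of Frees (1994) is $K_{h_n}*\mu_n$, and the *local U–statistic process* is
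$$u_n(t,\lambda)=\sqrt n\,K_{\lambda h_n}*(\mu_n-f_g)(t),\qquad t\in\mathbf R^d,\ a\le\lambda\le b.\tag{1.1}$$
We identify densities with measures. The basic assumption of the theory is:

**(CD)** for each $j\le m$, the law of $g(X_1,\dots,X_m)$ given $X_j=x$ has a jointly measurable density $f_j(t,x)$.

Under (CD), set $\ell_n=n^{-1/2}\sum_{i\le n}\sum_{j\le m}(f_j(\cdot,X_i)-f_g)$. Write $\mathrm{LL}x=\log\log(x\vee e^e)$. We consider two forms of the law of the iterated logarithm [LIL].

**Definition 1** *The uniform compact LIL holds in $L_p$ if*
$$\sup_{a\le\lambda\le b}\|u_n(\cdot,\lambda)-\ell_n\|_p=o(\sqrt{\mathrm{LL}n})\quad a.s.$$
*and $\ell_n/\sqrt{2\mathrm{LL}n}$ is a.s. relatively compact in $L_p(\mathbf R^d)$, with limit set the unit ball of its reproducing kernel Hilbert space. The uniform bounded LIL holds in $L_p$ if $\sup_\lambda\|u_n(\cdot,\lambda)\|_p=O(\sqrt{\mathrm{LL}n})$ a.s.*

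Giné and Mason (2007b) introduced and proved the uniform compact LIL, following their central limit theorems in (2007a). Let $H_p(\varepsilon)$ be the logarithm of the least number of $L_p$ balls of radius $\varepsilon$ that cover $\{K_\lambda:a\le\lambda\le b\}$. For compactly supported kernels, their theorems require
$$\int_0^1H_p(\varepsilon)^{m/2}d\varepsilon<\infty\quad(2\le p<\infty),\qquad\int_0^1H_2(\varepsilon)^{m}d\varepsilon<\infty\quad(1\le p<2).\tag{1.2}$$
These conditions imply $H_p=o(\varepsilon^{-2/m})$ and $H_2=o(\varepsilon^{-1/m})$ respectively, so they become more restrictive as $m$ grows.

Later work on U–processes depending on $n$ deals with VC type classes or entropy integrals (Dony and Mason (2008), Chen and Kato (2020)), or with finite families (Imai and Koike (2025)). Adamczak and Latała (2008) characterize the LIL for one fixed canonical U–statistic with values in a Hilbert space. We know of no earlier improvement of (1.2), and of no earlier example showing that an entropy condition is needed at all.

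It turns out that the right condition depends on the algebraic form of $g$, through the following number.

**Definition 2** *The interaction order $r(g)\in[m]$ is the least $r\ge1$ for which there are a unit vector $\theta\in\mathbf R^d$ and measurable functions $G_I$ with*
$$\langle\theta,g(x)\rangle=\sum_{I\subset[m],\,|I|=r}G_I(x_j:j\in I)\qquad P^m\text{-a.e.}\tag{1.3}$$

### 1.1 Main results

Put
$$\Phi(\varepsilon)=\varepsilon^{-2}\,\mathrm{LL}(1/\varepsilon).$$
All entropy bounds refer to $\varepsilon\to0$. Our lower bound needs no regularity of $g$.

**Theorem 1** *Let $h_n\to0$ and $r=r(g)$.*

*a) For every $\kappa>0$ there is a continuous, symmetric, compactly supported probability density $K$ with $\limsup H_p/\Phi^r\le\kappa$ for all $1\le p\le\infty$, and with the following property. Almost surely there are $\lambda_n\in[a,b]$ for which $u_n(\cdot,\lambda_n)/\sqrt{\mathrm{LL}n}$ is relatively compact in no $L_p$. In particular the uniform compact LIL fails.*

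*b) For every function $w(\varepsilon)\to\infty$ there is a continuous, symmetric, compactly supported probability density $K$ such that, for all $1\le p\le\infty$, $H_p=O(w\Phi^r)$ and*
$$\limsup_n\ \sup_{a\le\lambda\le b}\frac{\|u_n(\cdot,\lambda)\|_p}{\sqrt{\mathrm{LL}n}}=\infty\quad a.s.$$

These kernels depend on $g$, $P$, $a$, $b$ and $\{h_n\}$. The matching upper bounds use the following assumptions:

**(K$_p$)** $K\in L_p$ has compact support;

**(B$_p$)** (CD) holds and $\sup_{j,x}\|f_j(\cdot,x)\|_p<\infty$;

**(H)** $h_n\to0$ and $\liminf nh_n>0$.

**Theorem 2** *Let $2\le p<\infty$ and assume (K$_p$), (B$_p$) and (H). If $p>2$, assume also $\liminf nh_n/\log^2n>0$. Then the uniform compact LIL holds in $L_p$ if $H_p=o(\Phi)$, and the uniform bounded LIL holds if $H_p=O(\Phi)$. If $g$ is bounded, the conclusions for $p=2$ extend to $1\le p<2$.*

By Theorem 1 this is sharp whenever $r(g)=1$, for instance for sums. For higher orders we need a quantitative form of the failure of (1.3). Let $X^{(J)}$ be $(X_1,\dots,X_m)$ with each $X_j$, $j\in J$, replaced by an independent copy $X_j'$, and let $\Delta_Ig=\sum_{J\subset I}(-1)^{|J|}g(X^{(J)})$.

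**(C$_r$)** There are $C,\sigma>0$ such that each unit vector $\theta$ admits a set $I\subset[m]$, $|I|=r$, with $|E\exp(\mathrm i\tau\langle\theta,\Delta_Ig\rangle)|\le C|\tau|^{-\sigma}$ for all $\tau\ne0$.

**Theorem 3** *Let $1\le p\le2$ and $2\le r\le m$. Let $S\subset\mathbf R^D$ be a bounded Borel set, let $g$ be Lipschitz and let $f_g$ be bounded. Assume (K$_2$), (B$_2$), (H) and (C$_r$). Then the uniform compact LIL holds in $L_p$ if $H_2=o(\Phi^r)$, and the uniform bounded LIL holds if $H_2=O(\Phi^r)$.*

In the Appendix we verify (C$_r$), with $r=r(g)\ge2$, in the analytic setting of the next statement. There the upper and lower bounds meet.

**Corollary 1** *Let $P$ have a bounded density on a compact set $S\subset\mathbf R^D$, and let $g$ be real analytic on $V^m$, where $V\supset S$ is open and connected. Assume (B$_2$), (H) and that $f_g$ is bounded. Let $1\le p\le2$ and $r=r(g)$, and consider kernels satisfying (K$_2$).*

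*Then $H_2=o(\Phi^r)$ implies the uniform compact LIL in $L_p$, and $H_2=O(\Phi^r)$ implies the uniform bounded LIL. Both conditions are sharp in the sense of Theorem 1. In particular, the uniform compact LIL holds for all kernels with $H_2=O(\varepsilon^{-\rho})$ if and only if $\rho\le2r$.*

**Example 1** Let $X$ be uniform on $[1,2]$ and let $g$ be the elementary symmetric polynomial of degree $r$ in $m$ variables. Its partial derivatives are at least $1$, so $f_j\le1$. Also $r(g)=r$, because $\Delta_Ig=\prod_{j\in I}(X_j-X_j')$ for $|I|=r$. Hence each of the critical exponents $2,4,\dots,2m$ occurs. With the same data, bandwidths and kernel, the uniform LIL in $L_2$ can fail for $x+y$ and hold for $xy$.

**Example 2** Let $g(x,y)=|x-y|$, where $X$ has a bounded, compactly supported density on $\mathbf R^D$, and let $1\le p\le2$. The critical entropy is $\Phi$ if $D=1$ and $\Phi^2$ if $D\ge2$. See the Appendix.

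Write $\hat\rho(\xi)=\int e^{\mathrm i\langle\xi,y\rangle}d\rho(y)$. Behind these results is the fact that the $n^m$ terms of $\hat\mu_n(\xi)$ have about $n^r$ degrees of freedom at high frequencies. The next theorem makes this precise. Its analogue for $m=1$ is due to Csörgő and Totik (1983).

**Theorem 4** *Let $g$ be bounded and $r=r(g)$. If $r\ge2$, assume (C$_r$). Then, for $T_n\ge1$,*
$$\sup_{|\xi|\le T_n}|\hat\mu_n(\xi)-\hat f_g(\xi)|\to0\ \ a.s.\quad\text{if and only if}\quad\log T_n=o(n^r).$$

**Remark** Our bandwidth conditions are weaker than those of Giné and Mason (2007b), and require no regularity of $\{h_n\}$. On the other hand, they allow kernels of unbounded support, and they impose second moment conditions where we impose (B$_p$). Sharpness here concerns the growth of the entropy; we do not characterize individual kernels. We do not determine the critical exponent when $p>2$ and $r\ge2$, and for $p=\infty$ we prove only the lower bound.

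## 2 Main steps for proofs

We write $h=h_n$ and $N=\lfloor n/m\rfloor$, and take $n$ large. Constants $c,C$ do not depend on $n$. An event holds *with overwhelming probability* [w.o.p.] if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the parameters $u$ and $\mathcal L$ below. For a random vector $Y$, put $\|Y\|_{(s)}=(E\|Y\|^s)^{1/s}$.

### 2.1 Hoeffding decomposition

Let $\nu_n=\mu_n-f_g-n^{-1/2}\ell_n$, the sum of the Hoeffding components of $\mu_n$ of order at least two. Then
$$u_n(\cdot,\lambda)=K_{\lambda h}*\ell_n+\sqrt n\,(K_\lambda)_h*\nu_n.\tag{2.1}$$

### 2.2 The smoothed linear term

Assume (B$_p$) with $2\le p<\infty$. The summands of $\ell_n$ are bounded vectors in a space of type 2, so $\ell_n$ satisfies the compact LIL (Ledoux and Talagrand (1991), Chapter 8). Convolution with $K_{\lambda h_n}$ has norm at most $\|K\|_1$. It tends to the identity uniformly in $\lambda$ and uniformly on compact subsets of $L_p$. Therefore
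$$\sup_\lambda\|K_{\lambda h}*\ell_n-\ell_n\|_p=o(\sqrt{\mathrm{LL}n})\quad\text{a.s.}\tag{2.2}$$

### 2.3 Two maximal inequalities

Fix a cube containing $[0,1]^d$ and the supports of all $K_\lambda$. Let $\mathcal B_p$ be the set of real functions $L$ supported in this cube with $\|L\|_p\le1$.

**Proposition 1** *Let $2\le p<\infty$ and assume (B$_p$) and (H). Then w.o.p.*
$$\sup_{L\in\mathcal B_p}\|L_h*\nu_n\|_p\le C.\tag{2.3}$$
*If $u\ge\log^2n$ and the nonrandom set $\mathcal L\subset\mathcal B_p$ has at most $e^u$ elements, then w.o.p.*
$$\max_{L\in\mathcal L}\|L_h*\nu_n\|_p\le\begin{cases}C(h^{-1/2}+u)/n,&p=2,\\ C(\sqrt{u/h}+u)/n,&p>2.\end{cases}\tag{2.4}$$

This gives no more than (2.3) once $u\ge n$. Under (C$_r$) one can continue up to $u$ of order $n^r$. Put
$$\beta_N(u)=N^{-1/2}\log^mN+(u/N^r)^{1/3}.$$

**Proposition 2** *Assume the hypotheses of Theorem 3 on $S$, $g$, $P$ and $h_n$. If $\log^2n\le u\le N^r$ and the nonrandom set $\mathcal L\subset\mathcal B_2$ has at most $e^u$ elements, then w.o.p.*
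$$\max_{L\in\mathcal L}\|L_h*\nu_n\|_2\le C\beta_N(u).$$

### 2.4 In summary

The two propositions imply Theorems 2 and 3, as we now show. If $g$ is bounded, then $u_n$ and $\ell_n$ vanish off a fixed bounded set, and the case $p<2$ follows from $p=2$. So let $p\ge2$, and set $r=1$ for Theorem 2.

The hypothesis $H_p=o(\Phi^r)$ provides nets $\mathcal T_j\subset\{K_\lambda\}$ with at most $\exp(2^{j-1})$ elements and of radius $o(2^{-j/(2r)}\sqrt{\log j})$. Let $\pi_jK_\lambda$ be a nearest point of $\mathcal T_j$ to $K_\lambda$. Let $j_0$ be the least $j$ with $2^j\ge\log^2n$, and $j_1$ the greatest with $2^j\le N^r$. Write
$$K_\lambda=\pi_{j_0}K_\lambda+\sum_{j_0<j\le j_1}(\pi_jK_\lambda-\pi_{j-1}K_\lambda)+(K_\lambda-\pi_{j_1}K_\lambda).$$
The $j$-th increment takes at most $\exp(2^j)$ values. Let $B_n(u)$ be a bound supplied by either proposition, and use (2.3) for the last term. We get, w.o.p.,
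$$\sup_\lambda\|K_{\lambda h}*\nu_n\|_p\le CB_n(2^{j_0})+o(\sqrt{\mathrm{LL}n})\Big(\sum_{j_0<j\le j_1}2^{-j/(2r)}B_n(2^j)+n^{-1/2}\Big).$$
If $H_p=O(\Phi^r)$, the same holds with $O$ in place of $o$. By (2.1), (2.2) and the Borel–Cantelli lemma, it is enough to check that
$$B_n(2^{j_0})+\sum_{j_0<j\le j_1}2^{-j/(2r)}B_n(2^j)\le Cn^{-1/2}.\tag{2.5}$$

For Theorem 2, use (2.4). The terms $u/n$ contribute $O(n^{-1/2})$. The other terms contribute $O(1/(n\sqrt h))$ if $p=2$, and $O(\log n/(n\sqrt h))$ if $p>2$. Both are $O(n^{-1/2})$ by hypothesis.

For Theorem 3, use Proposition 1 when $2^j\le\sqrt n$, which gives $B_n(2^j)\le Cn^{-1/2}$. For the remaining $j$, Proposition 2 gives a total of at most
$$Cn^{-1/2-1/(4r)}\log^mn+CN^{-r/3}\sum_{j\le j_1}2^{j(1/3-1/(2r))}\le Cn^{-1/2},$$
because $1/3>1/(2r)$. This proves (2.5).

## 3 Proof of main results

### 3.1 Proof of Theorem 1

Dirichlet's theorem provides a frequency at which all terms of $\hat\mu_n$ are in phase. We need such a frequency in a short *nonrandom* range, and the following lemma supplies it.

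**Lemma 1** *Let $y_1,\dots,y_J$ be real, let $Q\ge2$ be an integer, and let $R>2$. Call an integer $k\ge1$ good if some $\tau$ satisfies*
$$|\tau R^{-k}-1|\le\frac1{R-1},\qquad\max_l\operatorname{dist}(\tau y_l,2\pi\mathbf Z)\le\frac{2\pi}Q.$$
*Then at most $J\log_2Q$ positive integers are not good.*

**Proof.** Otherwise there is a finite set $F$ of integers, none of them good, with $2^{|F|}>Q^J$. Divide $(\mathbf R/2\pi\mathbf Z)^J$ into $Q^J$ equal boxes. For two different sets $A\subset F$, the points $\sum_{k\in A}R^k(y_1,\dots,y_J)$ fall in the same box. Up to sign, the difference of the two multipliers is $\tau=R^k+\sum_{1\le l<k}c_lR^l$, with $k\in F$ and $|c_l|\le1$. This $\tau$ shows that $k$ is good, a contradiction. q.e.d.

*Choice of frequencies.* Let $\theta$ and $G_I$ be as in (1.3), and let $\lambda_0=(a+b)/2$. Fix $Q\ge2^{m+2}\pi$. Fix $R$ so large that $\lambda_0(1+x)^{-d}\in[a,b]$ for $|x|\le1/(R-1)$. Apply Lemma 1 to the at most $2^mn^r$ numbers
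$$(\lambda_0h_n)^{-1/d}G_I(X_{i_1},\dots,X_{i_r}),\qquad|I|=r,\ \mathbf i\in I_n^r.$$
For a suitable integer $C$ and every sample, at least half of the integers $k\le Cn^r$ are good. So there is a nonrandom $k_n\le Cn^r$ such that the event $E_n=\{k_n\text{ is good}\}$ has probability at least $1/2$.

Put $M_n=R^{k_n}$. On $E_n$, take $\tau$ from the lemma and define
$$\lambda_n=\lambda_0(M_n/\tau)^d\in[a,b],\qquad\xi_n=\frac{M_n\theta}{(\lambda_nh_n)^{1/d}}=\frac{\tau\theta}{(\lambda_0h_n)^{1/d}}.$$
Off $E_n$, set $\lambda_n=\lambda_0$. By (1.3), a.s. on $E_n$ every $\langle\xi_n,g(X_{i_1},\dots,X_{i_m})\rangle$ lies within $1/2$ of $2\pi\mathbf Z$. Thus
$$\operatorname{Re}\hat\mu_n(\xi_n)\ge7/8,\qquad|\xi_n|\ge(bh_n)^{-1/d}\to\infty.\tag{3.1}$$
The event $E_n$ is symmetric in $X_1,\dots,X_n$. By the Hewitt–Savage law, along any fixed subsequence infinitely many $E_n$ occur a.s.

*The kernel.* Let $\gamma_j=\gamma$, a small constant, for part a), and $\gamma_j=j$ for part b). Choose $n_j\ge j^8$ increasing so fast that
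$$\varepsilon_j=\gamma_j\sqrt{\mathrm{LL}n_j/n_j}$$
satisfies $\varepsilon_1\le1/4$ and $\varepsilon_{j+1}\le\varepsilon_j/2$. For b), require also that $w(\varepsilon)\ge j^{2r}$ whenever $\varepsilon\le\sqrt{\varepsilon_j}$. Note that $\Phi(\varepsilon_j)\sim n_j/\gamma_j^2$.

Let $K^0$ be a smooth symmetric probability density with $\widehat{K^0}\ge0$, supported in the centered cube of volume $1/b$. A convolution square will do. Set
$$K(x)=c_0K^0(x)\Big(1+\sum_{j\ge1}\varepsilon_j\cos\big(M_{n_j}\langle\theta,x\rangle\big)\Big),$$
where $c_0\in[2/3,1]$ makes $\int K=1$. All terms of $\hat K$ are nonnegative, so
$$\hat K(M_{n_j}\theta+y)\ge\varepsilon_j\widehat{K^0}(y)/3.\tag{3.2}$$

*Its entropy.* Truncating the series after $j$ terms changes each $K_\lambda$ by at most $C_0\varepsilon_{j+1}$ in sup norm. The truncated family is Lipschitz in $\lambda$ with constant $\exp(Cn_j^r)$. Hence, for large $j$ and $3C_0\varepsilon_{j+1}\le\varepsilon<3C_0\varepsilon_j$,
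$$H_\infty(\varepsilon)\le Cn_j^r+\log(C/\varepsilon)\le C\gamma_j^{2r}\Phi(\varepsilon)^r+\log(C/\varepsilon),$$
with $C$ independent of $\gamma$. All $K_\lambda$ are supported in one cube of volume $1$, so $H_p\le H_\infty$. This gives the entropy bounds in a) and b).

*Failure of the LIL.* Choose $\eta_0>0$ with $E(2\wedge\eta_0|g|)<1/8$, and a smooth probability density $\psi$ supported in $\{|\eta|\le\eta_0\}$. Define
$$\Lambda_\xi f=\int\hat\psi(t)e^{\mathrm i\langle\xi,t\rangle}f(t)\,dt.$$
For integrable $f$ this equals $\int\psi(\eta)\hat f(\xi+\eta)d\eta$. On each $L_p$ the functionals $\Lambda_\xi$ are uniformly bounded. By the Riemann–Lebesgue lemma they tend to zero as $|\xi|\to\infty$, uniformly on compact subsets of $L_p$.

The strong law for U–statistics gives $\int(2\wedge\eta_0|y|)d\mu_n(y)<1/8$ eventually, a.s. Let $n=n_j$ be large and suppose that $E_n$ occurs. By (3.1), $\operatorname{Re}(\hat\mu_n-\hat f_g)(\xi_n+\eta)\ge1/2$ for $|\eta|\le\eta_0$. By (3.2), $\hat K((\lambda_nh_n)^{1/d}(\xi_n+\eta))\ge\varepsilon_j/4$ for these $\eta$. Therefore
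$$\operatorname{Re}\Lambda_{\xi_n}u_n(\cdot,\lambda_n)\ge\sqrt n\,\varepsilon_j/8=\gamma_j\sqrt{\mathrm{LL}n}/8.$$
Almost surely this holds for infinitely many $j$. It rules out relative compactness in a) and boundedness in b). q.e.d.

### 3.2 Proof of Proposition 1

#### 3.2.1 Ingredient 1: Reduction to independent samples

Split $X_1,\dots,X_{mN}$ into $m$ samples $(X_i^j)_{i\le N}$, $j\le m$. For $\mathbf i\in[N]^m$ put $g_{\mathbf i}=g(X^1_{i_1},\dots,X^m_{i_m})$, and let $\tilde\mu=N^{-m}\sum_{\mathbf i}\delta_{g_{\mathbf i}}$.

For $I\subset[m]$ and $\mathbf i\in[N]^I$, let $\rho_{\mathbf i}$ be the law of $g$ when its $j$-th argument is fixed at $X^j_{i_j}$ for $j\in I$, and the other arguments are integrated out. With $E_j$ denoting expectation over sample $j$, set
$$\tilde\nu_I=N^{-|I|}\prod_{j\in I}(1-E_j)\sum_{\mathbf i\in[N]^I}\rho_{\mathbf i},\qquad\tilde\nu=\sum_{|I|\ge2}\tilde\nu_I.$$
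As in Hoeffding (1963), $\mu_n$ and $\nu_n$ are the averages of $\tilde\mu$ and $\tilde\nu$ over all permutations of $X_1,\dots,X_n$. By Jensen's inequality, the next lemma transfers bounds on seminorms from $\tilde\mu,\tilde\nu$ to $\mu_n,\nu_n$.

**Lemma 2** *Let $Y,Y'\ge0$ satisfy $Y'\le n^C$ and $E\varphi(Y)\le E\varphi(Y')$ for all nondecreasing convex $\varphi$. If $x\ge1/n$ and $Y'\le x$ w.o.p., then $Y\le2x$ w.o.p.*

**Proof.** We have $x\Pr\{Y>2x\}\le E(Y-x)_+\le E(Y'-x)_+\le n^C\Pr\{Y'>x\}$. q.e.d.

Every seminorm used below is at most $Cn$ times total variation, so the condition $Y'\le n^C$ will always hold.

#### 3.2.2 Ingredient 2: Histogram bounds

Partition $\mathbf R^d$ into a grid of cubes $Q$ of volume $h$. For a finite measure $\rho\ge0$, let $\|\rho\|_{p,h}$ be the $L_p$ norm of $\sum_Qh^{-1}\rho(Q)1_Q$. For densities, $\|f\|_{p,h}\le\|f\|_p$.

If $L$ is supported in our fixed cube, the functions $L_h*(\rho|_Q)$ have boundedly overlapping supports, and their $L_p$ norms are at most $h^{1/p-1}\rho(Q)\|L\|_p$. Hence
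$$\|L_h*\rho\|_p\le C\|L\|_p\|\rho\|_{p,h},\qquad1\le p\le\infty.\tag{3.3}$$

**Lemma 3** *Assume (B$_p$) and (H), where $2\le p<\infty$. W.o.p., for all $I$ with $|I|=k\ge2$, all $j\in I$ and all $i\le N$,*
$$\Big\|N^{1-k}\sum_{\mathbf i\in[N]^I:\,i_j=i}\rho_{\mathbf i}\Big\|_{p,h}\le C.\tag{3.4}$$

**Proof.** Condition on $X_i^j=x$, and split $[N]^{k-1}$ into translates modulo $N$ of its diagonal. The measure in (3.4) becomes an average of measures $\bar\rho$. Each $\bar\rho$ is the mean of $N$ i.i.d. random probability measures with expectation $f_j(\cdot,x)$.

Let $Z=\|\bar\rho\|_{p,h}$. Rosenthal's inequality for nonnegative variables, applied in each cube, gives
$$EZ^p\le C\big(\|f_j(\cdot,x)\|_p^p+(Nh)^{1-p}\big)\le C.$$
By duality, $Z$ is a countable supremum of sums of independent variables with values in $[0,t]$, where $t=h^{1/p-1}/N\le Cn^{-1/p}$. Such a supremum satisfies
$$Ee^{Z/t}\le\exp((e-1)EZ/t)$$
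(Boucheron, Lugosi and Massart (2000)). By convexity, the same exponential bound holds for the norm in (3.4). That norm therefore exceeds $(e-1)EZ+1$ with probability at most $e^{-1/t}$. A union bound finishes the proof. q.e.d.

Averaging (3.4) over $i$, with $I=[m]$, and using Lemma 2, we get $\|\mu_n\|_{p,h}\le C$ w.o.p. The density $\mu_n-\nu_n$ is bounded in $L_p$ by (B$_p$). So (3.3) gives (2.3).

#### 3.2.3 Completion of the proof of Proposition 1

Fix $I$, say $I=[k]$ with $k\ge2$. For $L\in\mathcal L$, let $w_{\mathbf i}=N^{-k}L_h*\rho_{\mathbf i}$ and
$$F(x^1,\dots,x^k)=\Big\|\sum_{\mathbf i\in[N]^k}x^1_{i_1}\cdots x^k_{i_k}w_{\mathbf i}\Big\|_p.$$
When no argument is shown, $F$ is evaluated at independent Rademacher vectors $\epsilon^1,\dots,\epsilon^k$. Symmetrizing one sample at a time gives
$$E\varphi\big(\max_L\|L_h*\tilde\nu_I\|_p\big)\le E\varphi\big(2^k\max_LF\big)$$
for nondecreasing convex $\varphi$. By Lemma 2, it suffices to bound $\max_LF$. Fix a sample satisfying (3.4). Expectations are now over the signs.

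Suppose that $x^1,x^2$ lie in the Euclidean unit ball and the other $x^j$ lie in $[-1,1]^N$. Since $|x^1_ix^2_l|\le((x^1_i)^2+(x^2_l)^2)/2$, (3.3) and (3.4) give
$$F(x^1,\dots,x^k)\le\max_{j,i}\Big\|\sum_{\mathbf i:\,i_j=i}|w_{\mathbf i}|\Big\|_p\le C/N.\tag{3.5}$$
The same holds for any other pair of coordinates.

A seminorm $f\le A|\cdot|$ on $\mathbf R^N$ satisfies $\|f(\epsilon)-Ef(\epsilon)\|_{(u)}\le CA\sqrt u$ (Ledoux and Talagrand (1991), Theorem 4.7). We iterate this inequality, as is usual for chaoses (compare Boucheron, Bousquet, Lugosi and Massart (2005)). Because of (3.5), two steps suffice for every $k$.

Let $F_j$ be the supremum of $F$ over $|x^j|\le1$, the other arguments being $\epsilon^l$. Apply the inequality to $F$ in each $\epsilon^j$, and telescope the expectations. This yields $\|F-EF\|_{(u)}\le C\sqrt u\sum_j\|F_j\|_{(u)}$. In the same way, (3.5) yields $\|F_j-EF_j\|_{(u)}\le C\sqrt u/N$. Thus
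$$\|F\|_{(u)}\le EF+C\sqrt u\sum_jEF_j+Cu/N.\tag{3.6}$$

By duality, $F_j^2$ is at most the mean of $F^2$ over $\epsilon^j$. By Jensen's inequality, $w_{\mathbf i}^2\le N^{-2k}h^{-1}(L^2)_h*\rho_{\mathbf i}$. The probability measure $N^{-k}\sum\rho_{\mathbf i}$ is bounded in $\|\cdot\|_{p/2,h}$, by (3.4) and interpolation. So Khinchin's inequality and (3.3) give
$$EF,\ EF_j\le\|F\|_{(p)}\le C\Big\|\sum w_{\mathbf i}^2\Big\|_{p/2}^{1/2}\le C(N^kh)^{-1/2}.\tag{3.7}$$
If $p>2$, then (3.6) and (3.7) bound $\|F\|_{(u)}$ by the right side of (2.4). They also do so if $p=2$ and $k\ge3$, since (3.7) is then at most $C/N$.

Now let $p=k=2$. Then $F_1^2$ is the largest eigenvalue of the Gram matrix of the vectors $\sum_l\epsilon_l^2w_{il}$, $i\le N$, where the superscript labels the second Rademacher vector. Bounding this eigenvalue by the Hilbert–Schmidt norm, we obtain
$$EF_1^4\le\sum_{i,i'}\Big(\sum_l\langle w_{il},w_{i'l}\rangle\Big)^2+2\sum_{i,i',l,l'}\langle w_{il},w_{i'l'}\rangle^2.$$
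Each inner product is at most $N^{-4}h^{-1}$ in absolute value. So, by (3.5),
$$EF_1^4\le\frac1{N^3h}\sum_l\Big\|\sum_i|w_{il}|\Big\|_2^2+\frac2{N^4h}\Big\|\sum_{i,l}|w_{il}|\Big\|_2^2\le\frac C{N^4h}.$$
The same bound holds for $F_2$. Since $\sqrt u\,h^{-1/4}\le h^{-1/2}+u$, again $\|F\|_{(u)}$ is bounded by the right side of (2.4).

Finally, $\Pr\{F>e^2\|F\|_{(u)}\}\le e^{-2u}$. A union bound over $\mathcal L$ and $I$ proves (2.4). q.e.d.

### 3.3 Proof of Proposition 2

#### 3.3.1 Ingredient 1: A moment bound for exponential sums

**Lemma 4** *Assume (C$_r$) with $r\ge2$. Let the $X_i^j$ be independent, with laws at most $BP$, where $B=\exp(\log^{3/2}N)$. Let $v_{\mathbf i}$, $\mathbf i\in[N]^m$, be nonrandom vectors in a complex Hilbert space with*
$$\sum\|v_{\mathbf i}\|^2\le\frac{A}{N^{m-1}},\qquad\sup_{\|\phi\|=1}\sum|\langle v_{\mathbf i},\phi\rangle|^2\le\frac A{N^{m}},\qquad\max_{j,i}\sup_{|c_{\mathbf i}|\le1}\Big\|\sum_{\mathbf i:\,i_j=i}c_{\mathbf i}v_{\mathbf i}\Big\|\le\frac AN.\tag{3.8}$$
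*Then, for large $N$, $\log^2N\le s\le N^r$ and $|\xi|\ge e^s$,*
$$\Big\|\sum_{\mathbf i}e^{\mathrm i\langle\xi,g_{\mathbf i}\rangle}v_{\mathbf i}\Big\|_{(s)}\le C\beta_N(s),$$
*where $C$ depends only on $A$, $m$ and the constants in (C$_r$).*

**Proof.** Put $\zeta_{\mathbf i}=e^{\mathrm i\langle\xi,g_{\mathbf i}\rangle}$ and $Y=\sum\zeta_{\mathbf i}v_{\mathbf i}$. We may assume that the set given by (C$_r$) for $\xi/|\xi|$ is $I=[r]$.

*Step 1: the phases are almost independent.* Suppose that $|b_l|\le1$ and that $b_l$ does not depend on $x_l$, for $l\le r$. Then $r$ applications of the Cauchy–Schwarz inequality give the box norm inequality (see Gowers (2007)): for integers $k\neq0$,
$$\Big|\int e^{\mathrm ik\langle\xi,g\rangle}\prod_{l\le r}b_l\,dP^m\Big|^{2^r}\le Ee^{\mathrm ik\langle\xi,\Delta_Ig\rangle}\le C|\xi|^{-\sigma}.\tag{3.9}$$

Write $\mathbf i=(\mathbf j,\mathbf l)\in[N]^r\times[N]^{m-r}$ and fix $\mathbf l$. Let $(k_{\mathbf j})$ be a nonzero integer vector, and pick $\mathbf j_0$ with $k_{\mathbf j_0}\ne0$. Condition on all variables except the $m$ arguments of $g_{\mathbf j_0\mathbf l}$.

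Each $\zeta_{\mathbf j\mathbf l}$ with $\mathbf j\ne\mathbf j_0$ omits one of the first $r$ of these arguments. So does each of their $m$ densities with respect to $P$, because $r\ge2$. Thus (3.9) gives, with $\kappa=2^{-r-1}\sigma$,
$$\Big|E\prod_{\mathbf j}\zeta_{\mathbf j\mathbf l}^{k_{\mathbf j}}\Big|\le CB^me^{-2\kappa s}\le e^{-\kappa s}.\tag{3.10}$$

*Step 2: scalar moments.* Put $\Gamma=\log(eN^r/s)\ge1$ and $q=\lfloor cs/\Gamma\rfloor$. For large $N$ we have $q\ge cs/(2\Gamma)\ge1$. If $c\le1/2$ is small enough, then
$$q\log(N^r/q)\le cs(2+\log(2/c))\le\kappa s.$$

Expand $E|\sum_{\mathbf j}c_{\mathbf j}\zeta_{\mathbf j\mathbf l}|^{2q}$. The terms in which all exponents cancel contribute at most $q!(\sum|c_{\mathbf j}|^2)^q$. By (3.10), the others contribute at most
$$e^{-\kappa s}N^{rq}\Big(\sum|c_{\mathbf j}|^2\Big)^q\le q^q\Big(\sum|c_{\mathbf j}|^2\Big)^q.$$
Sum over $\mathbf l$, using the Minkowski and Cauchy–Schwarz inequalities. For all scalars $c_{\mathbf i}$ we get
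$$\Big\|\sum c_{\mathbf i}\zeta_{\mathbf i}\Big\|_{(2q)}^2\le2qN^{m-r}\sum|c_{\mathbf i}|^2.\tag{3.11}$$

*Step 3: vector moments.* Let $\gamma$ be an independent standard complex Gaussian vector in the span of the $v_{\mathbf i}$. By (3.11),
$$q!\,E\|Y\|^{2q}=E|\langle Y,\gamma\rangle|^{2q}\le(2qN^{m-r})^q\,E\Big(\sum|\langle v_{\mathbf i},\gamma\rangle|^2\Big)^q.$$
The first two bounds in (3.8) control the second moment and the Lipschitz constant of $(\sum|\langle v_{\mathbf i},\gamma\rangle|^2)^{1/2}$. By Gaussian concentration, the last expectation is at most $(CN^{-m}(N+q))^q$. Since $q!\ge(q/e)^q$ and $r\ge2$,
$$\|Y\|_{(2q)}\le C\sqrt{(N+q)/N^r}\le C\big(N^{-1/2}+(s/N^r)^{1/2}\big).\tag{3.12}$$

*Step 4: raising the moment from $2q$ to $s$.* For independent vectors $Z_i$, put $U=\max_k\|\sum_{i\le k}Z_i\|$. Theorem 6.2 of Hitczenko and Montgomery-Smith (2001) gives, for $s\ge2q\ge2$,
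$$\|U\|_{(s)}\le C(s/q)\big(\|U\|_{(2q)}+\|\max_i\|Z_i\|\|_{(s)}\big).$$
After centering and an application of Doob's inequality, the same holds with $\sum Z_i$ in place of $U$.

Given all samples but the $j$-th, $Y$ is a sum of independent vectors of norm at most $A/N$, by (3.8). Let $a_j$ be the mixed norm of $\|Y\|$ obtained by taking the $L_{2q}$ norm over samples $1,\dots,j$, and then the $L_s$ norm over the rest.

In $a_{j-1}$, Minkowski's integral inequality lets us move the $L_s$ norm over sample $j$ to the innermost position. The inequality above then gives $a_{j-1}\le C\Gamma(a_j+A/N)$. Hence
$$\|Y\|_{(s)}=a_0\le C\Gamma^m\big(\|Y\|_{(2q)}+1/N\big).$$
Now use (3.12), together with $\Gamma\le C\log N$ and $\Gamma^m(s/N^r)^{1/6}\le C$. q.e.d.

#### 3.3.2 Ingredient 2: A sup norm bound

**Lemma 5** *Under the hypotheses of Proposition 2, $\|\tilde\mu\|_{\infty,h}\le C$ w.o.p.*

**Proof.** We count disjoint tuples, in the manner of Erdős and Tetali (1990). Fix a grid cube $Q$, and call $\mathbf i$ a hit if $g_{\mathbf i}\in Q$. The expected number of hits is at most $y=\|f_g\|_\infty N^mh$. On the event (3.4), with $p=2$ and $I=[m]$, each observation enters at most $CN^{m-1}h^{1/2}\le Cyn^{-1/2}$ hits.

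Let $q=\lceil\log^2n\rceil$. If (3.4) holds and there are at least $3y$ hits, then successive choice produces at least $(2y)^q$ sequences of $q$ hits, no two of which share an observation. By independence, the expected number of such sequences is at most $y^q$. So this event has probability at most $2^{-q}$. Only $O(n)$ cubes meet the range of $g$. q.e.d.

#### 3.3.3 Completion of the proof of Proposition 2

Put $\delta=h^{1/d}$, so that $c/n\le\delta\le1$. For $z\in\mathbf Z^d$ and a finite signed measure $\rho$, define
$$W_z(\rho)^2=\int_{\delta\xi\in z+[0,1]^d}|\hat\rho(\xi)|^2d\xi,\qquad\alpha_z(L)=\sup_{z+[0,1]^d}|\hat L|^2.$$
For $L\in\mathcal B_2$,
$$\|L_h*\rho\|_2^2\le\sum_z\alpha_z(L)W_z(\rho)^2,\qquad\sum_z\alpha_z(L)\le C.\tag{3.13}$$
The first inequality follows from Plancherel's theorem. The second follows from the Sobolev inequality on unit cubes, because compact support bounds the $L_2$ norm of each derivative of $\hat L$.

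Let $\chi=1_{[0,1]^d}$. Since $|\hat\chi|\ge c$ on $[0,1]^d$,
$$W_z(\rho)\le C\big\|(\chi e^{-\mathrm i\langle z,\cdot\rangle})_h*\rho\big\|_2=C\big\|\chi_h*(e^{\mathrm i\langle z/\delta,\cdot\rangle}\rho)\big\|_2.\tag{3.14}$$

*Low frequencies.* Let $z_0=\exp(\log^2n)$. Apply Proposition 1, with $(d+1)\log^2n$ in place of $u$, to the real and imaginary parts of the functions $\chi e^{-\mathrm i\langle z,\cdot\rangle}$. It gives $\max_{|z|\le z_0}W_z(\nu_n)\le Cn^{-1/2}$ w.o.p.

It remains to bound $Z(\nu_n)$, where $Z$ is the seminorm
$$Z(\rho)=\max_{L\in\mathcal L}\Big(\sum_{|z|>z_0}\alpha_z(L)W_z(\rho)^2\Big)^{1/2}.$$
By (3.9) with $b_l=1$, $\hat f_g$ decays polynomially, so $Z(f_g)\le1/n$. By (B$_2$) and the bounded differences inequality, $Z(\ell_n)\le C\|\ell_n\|_2\le C\log n$ w.o.p. In view of Lemma 2, we need only prove that
$$Z(\tilde\mu)\le C\beta_N(u)\quad\text{w.o.p.}\tag{3.15}$$

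*Conditioning on approximate positions.* Partition $S$ into $O(n^{4D})$ cells of diameter at most $n^{-4}$, and choose a point in each. Let $y_{\mathbf i}$ be $g_{\mathbf i}$ with each argument replaced by the chosen point of its cell. Put $v_{\mathbf i}=N^{-m}\chi_h(\cdot-y_{\mathbf i})\in L_2$. Since $|y_{\mathbf i}-g_{\mathbf i}|\le Cn^{-4}$,
$$\|\chi_h(\cdot-y_{\mathbf i})-\chi_h(\cdot-g_{\mathbf i})\|_2^2\le Cn^{-4}/(h\delta)\le Cn^{-2}.$$
So (3.14) gives
$$W_z(\tilde\mu)\le C\Big\|\sum_{\mathbf i}e^{\mathrm i\langle z/\delta,g_{\mathbf i}\rangle}v_{\mathbf i}\Big\|_2+C/n.\tag{3.16}$$

We claim that (3.8) holds w.o.p., with a fixed $A$. Its first bound is immediate, as $\sum\|v_{\mathbf i}\|_2^2=N^{-m}/h$. For the other two, note that moving atoms by at most $\delta$ changes histogram norms by at most a constant factor. The third bound then follows from (3.3) and (3.4). For the second, Jensen's inequality gives
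$$\sum|\langle v_{\mathbf i},\phi\rangle|^2\le N^{-m}\int|\phi|^2\sum v_{\mathbf i},$$
and $\|\sum v_{\mathbf i}\|_\infty\le C$ by (3.3) and Lemma 5.

Also, w.o.p. no observation falls in a cell of $P$-measure less than $1/B$, with $B$ as in Lemma 4. This property and (3.8) depend only on which cell contains each observation. Condition on an assignment of cells that has both properties.

The $v_{\mathbf i}$ are now nonrandom, and the observations are independent with laws at most $BP$. By (3.16) and Lemma 4, conditionally,
$$\|W_z(\tilde\mu)\|_{(s)}\le C_1\beta_N(u)\qquad\text{if }\log^2n\le s\le u\wedge\log|z|.\tag{3.17}$$

*Middle frequencies.* For $z_0<|z|\le e^u$, take $s=\log|z|$ in (3.17). Then $W_z(\tilde\mu)>e^{d+1}C_1\beta_N(u)$ has probability at most $|z|^{-d-1}$. These probabilities sum to $O(1/z_0)$.

*High frequencies.* For $|z|>e^u$, take $s=u$. By Minkowski's inequality and (3.13), for each $L$,
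$$\Big\|\sum_{|z|>e^u}\alpha_z(L)W_z(\tilde\mu)^2\Big\|_{(u/2)}\le C\beta_N(u)^2.$$
The sum exceeds $e^4$ times this bound with probability at most $e^{-2u}$, and there are at most $e^u$ functions $L$. This proves (3.15). q.e.d.

By Section 2.4, Theorems 2 and 3 are now proved.

### 3.4 Proof of Theorem 4

Suppose that $\log T_n=o(n^r)$, and fix $\varepsilon>0$. As $g$ is bounded, the functions $\hat\mu_n-\hat f_g$ are uniformly Lipschitz, so we may restrict $\xi$ to $\varepsilon\mathbf Z^d$. The inequality of Hoeffding (1963) gives
$$\Pr\{|\hat\mu_n(\xi)-\hat f_g(\xi)|>\varepsilon\}\le4e^{-c\varepsilon^2n}.$$
A union bound settles the case $r=1$, and also the range $|\xi|\le e^{\sqrt n}$ when $r\ge2$.

In the remaining range, apply Lemma 4 with the scalars $v_{\mathbf i}=N^{-m}$ and $s=\log|\xi|$. Since $\beta_N(s)\to0$ uniformly, $\Pr\{|\hat{\tilde\mu}(\xi)|>\varepsilon\}\le|\xi|^{-d-1}$. Sum over $\xi$, apply Lemma 2, and recall that $\hat f_g$ vanishes at infinity. This proves sufficiency.

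The converse rests on Dirichlet's theorem, as in Csörgő and Totik (1983). Suppose that $\log T_n\ge c_1n^r$ for infinitely many $n$, with $c_1>0$. Let $\alpha>0$ be small and $J=\lceil8\alpha^{-m}\rceil$. Apply Dirichlet's theorem to the numbers $nG_I(X_{i_1},\dots,X_{i_r})$ with distinct indices at most $\alpha n$. It gives a number $\tau$ with
$$n\le\tau\le n\exp(C\alpha^rn^r\log(1/\alpha))$$
such that $\tau\langle\theta,g(X_{i_1},\dots,X_{i_m})\rangle$ is within $1/J$ of $2\pi\mathbf Z$ for all $\mathbf i\in I^m_{\lfloor\alpha n\rfloor}$.

The Fejér kernel of order $J$ is nonnegative, and is at least $J/2$ at these points. So, for large $n$,
$$\sum_{|k|<J}(1-|k|/J)\,\hat\mu_n(k\tau\theta)\ge\alpha^mJ/4.$$
Hence $|\hat\mu_n(k\tau\theta)|\ge\alpha^m/8$ for some $1\le k<J$. If $\alpha$ is small enough, then $J\tau\le T_n$ infinitely often, while $\hat f_g(k\tau\theta)\to0$. q.e.d.

### 3.5 Appendix: Verification of (C$_r$)

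Let $r\ge2$ and $P\le CP_0$, where $P_0$ has a smooth, compactly supported density. It is enough to verify (C$_r$) for $P_0$. Indeed, for $j\in I$, the integral of $\exp(\mathrm i\tau\langle\theta,\Delta_Ig\rangle)$ over $(x_j,x_j')$ is a squared modulus. So we may replace $P$ by $CP_0$ in all the other variables. A second index in $I$ then lets us do the same in $x_j$ and $x_j'$.

**Proof of Corollary 1.** By Theorems 1–3, we need only verify (C$_r$) when $r=r(g)\ge2$. Take $P_0$ supported in $V$, and fix a unit vector $\theta_0$.

For some $I$ with $|I|=r$, the analytic function $\langle\theta_0,\Delta_Ig\rangle$ on $V^{m+r}$ is not identically zero. Otherwise, integrating out the primed variables would show that the Hoeffding components of $\langle\theta_0,g\rangle$ of order at least $r$ all vanish, contradicting the minimality of $r$.

This function vanishes when $x'=x$, so it is not constant. Hence at every point one of its derivatives of positive order is nonzero. That derivative stays bounded away from zero near the point, for all $\theta$ near $\theta_0$.

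We now use van der Corput's estimate (Stein (1993), Chapter VIII, Proposition 5). If $\psi$ is smooth with compact support, and $|\partial^\alpha\phi|\ge c$ on that support for some $|\alpha|=k\ge1$, then
$$\Big|\int e^{\mathrm i\tau\phi}\psi\Big|\le C|\tau|^{-1/k},$$
uniformly over $\phi$ bounded in $C^{k+1}$. A finite partition of unity gives the bound in (C$_r$) for $\theta$ near $\theta_0$. Compactness of the sphere completes the proof. q.e.d.

**Proof of Example 2.** The conditional densities are bounded, by integration in polar coordinates.

If $D=1$, then $g=\pm(x-y)$. The proof of Theorem 1 uses (1.3) only to bound distances to $2\pi\mathbf Z$, and signs do not affect these. So that proof applies with $r=1$, and Theorem 2 gives the matching upper bound.

Let $D\ge2$. We must bound the mean, over $x,x'$ with law $P_0$, of $|\int e^{\mathrm i\tau\phi}dP_0|^2$, where $\phi(y)=|y-x|-|y-x'|$. For small $\eta>0$, discard the pairs with $|x-x'|<\eta$. With a smooth cutoff, discard also the points $y$ within $\eta$ of the line through $x$ and $x'$. Both steps cost $O(\eta)$.

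On what remains, $|\nabla^2\phi|\le C/\eta$. Moreover, $|\nabla\phi|$ is at least the sine of the angle between $y-x$ and $y-x'$, and so is at least $c\eta^2$. One integration by parts bounds the remaining integral by $C\eta^{-5}/|\tau|$. Taking $\eta=|\tau|^{-1/6}$ proves (C$_2$). In particular $r(g)=2$, and Theorems 1 and 3 apply. q.e.d.
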